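\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[bookmarks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\sH}{\mathrm{H}}
\newcommand{\sL}{\mathrm{L}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\cmin}{c_{\min}}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}

\begin{document}
\title{\LARGE\bf Pooled Inspection and the Limits of Misbehavior\\ Deterrence in V2I-enabled Highway Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A highway operator who cannot commit to an inspection policy inspects only when violators are common enough to cover the cost. If vehicles are inspected one at a time, misbehavior therefore decreases only inversely with the fine $F$. We show that this limit changes fundamentally when the operator can test groups of vehicles. We study a two-class signaling game with congestion, in which the operator adaptively tests pools from a batch of $N$ independently drawn vehicles. Fines still require an individual inspection, at cost $p$. Our results hold in every perfect Bayesian equilibrium, provided that undetected misbehavior is initially profitable. If a test of fixed cost is a noisy alarm for the presence of a violator, we determine the misbehavior rate up to constant factors for all $N$ and $F$. For large batches it is $\Theta(e^{-CF})$, where $C$ is the Shannon capacity of the alarm per unit cost. No technology with the same capacity per unit cost achieves a smaller order. If a test of fixed cost $c$ counts violators with bounded error, then any fixed fine above both $p$ and the largest gain from misbehavior drives the rate to zero, as $N^{-(F-p)/(F-p+2c)+o(1)}$. We also determine the logarithmic asymptotics of the rate for alarms whose cost is non-decreasing in the pool size and non-increasing per pooled vehicle.
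\end{abstract}

\section{Introduction}
Priority lanes and electronic tolling rely on messages that vehicles send to road-side units through Vehicle-to-Infrastructure (V2I) communications. A vehicle that falsifies its message gains access to a faster lane and delays the compliant users of that lane. Wu, Jin, Amin and Jaillet \cite{wu18} modeled this problem as a signaling game between non-atomic travelers and an operator who pays $p$ per inspection and collects a fine $F$ per detection. They showed that no fine eliminates misbehavior. The operator does not inspect unless at least a fraction $p/F$ of the vehicles in the priority lane are violators, so inspection cannot push misbehavior below that level. The same mechanism is familiar from tax compliance and inspection games \cite{graetz86,avenhaus02}, and related bounds appear in recent work on benefits fraud \cite{jalota24}.

The stated purpose of the analysis in \cite{wu18} is to inform the design of inspection technologies, but the game there has only one such technology. A V2I operator holds the messages of many vehicles and can examine them jointly. For example, batch verification reports whether a set of messages contains an invalid one, and it has been combined with group testing to locate the invalid messages \cite{zhang11}. Similarly, a registry may report how many vehicles in a set lack an entitlement without naming them. In this paper we ask which property of such a technology determines the misbehavior that survives in equilibrium, and whether a bounded fine can make the misbehavior rate vanish.

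We keep the travelers, the congestion effects and the operator's objective of \cite{wu18}, and change only the inspection stage. The operator processes the priority lane in batches of $N$ vehicles, drawn independently from its flow. She may run any adaptive sequence of costly pooled tests and individual inspections. She cannot commit, and she can fine a vehicle only after inspecting it. We assume throughout that undetected misbehavior is profitable when nobody else misbehaves. Let $\beta^*$ be the fraction of violators in the priority lane in a Perfect Bayesian Equilibrium (PBE). We prove the following for every PBE.
\begin{enumerate}
\item[(i)] If no test conveys more than $C$ nats per unit cost, and the operator inspects at all, then $\beta^*\ge Cp/(e^{CF}-1)$. The threshold $p/F$ is the limit of this bound as $C\to0$.
\item[(ii)] Every informative \emph{alarm} whose cost and noise do not depend on the pool size attains this bound up to a constant factor once $N\ge e^{CF}\ge2$. We determine the order of $\beta^*$ for all $N$ and $F$.
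\item[(iii)] With a \emph{counter} of fixed cost $c$ and bounded error, a batch contains $N^{2c/(F-p+2c)+o(1)}$ violators on average as $N\to\infty$, provided that $F$ exceeds both $p$ and the largest gain from misbehavior. In particular, $\beta^*\to0$ at a fixed fine.
\item[(iv)] If the cost of an alarm is non-decreasing in the pool size and non-increasing per pooled vehicle, one formula gives the asymptotics of $\log\beta^*$ as $F\to\infty$. It interpolates between the rates $1/F$ and $e^{-CF}$.
\end{enumerate}

Recent work on audit design \cite{das26}, including audits of evidence shared by several agents \cite{shared26}, lets the auditor announce her policy in advance. Group punishment \cite{miceli04} saves detection costs by sanctioning innocent agents. Neither instrument is available here. Our tools come from group testing \cite{dorfman43,aldridge19}, where prevalence is given and the usual goal is to identify all or almost all defectives. In our game prevalence is endogenous, and the operator may detect only a small share of the violators. We therefore need lower bounds on the cost \emph{per detection} of arbitrary adaptive policies, and searches that are profitable although they are often abandoned.

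Our search with alarms builds on the Bayesian bisection of Horstein \cite{horstein63} and of Burnashev and Zigangirov \cite{burnashev74}. See \cite{dereniowski21,gretta23} for recent analyses, and \cite{teo21} for the use of noisy binary search in group testing. Our search with counters uses the random pools of Erd\H{o}s and R\'enyi \cite{erdos63}, whose performance for sparse populations is known \cite{gebhard22,feige20}. Search whose quality depends on the size of the query is studied in \cite{kaspi16}, and capacity per unit cost in \cite{verdu90}. Exponential dependence on payoffs also arises under rational inattention \cite{matejka15}, where a mutual information cost is assumed rather than derived from a testing technology. To our knowledge, the equilibrium laws (i)--(iv) are new.

\section{Modeling Misbehavior}\label{sec_model}
We use the highway model of \cite{wu18}. A fraction $\theta\in(0,1)$ of a non-atomic population has high priority (type $h$), and the rest has low priority (type $l$). There are two parallel servers, $\sH$ and $\sL$. A type $l$ agent can access $\sH$ by falsifying his message at a cost $p^t>0$. We then call him a \emph{violator}. Let $\sigma$ be the fraction of type $l$ agents who do so, and let $\Delta c(\sigma)$ be the resulting travel cost on $\sL$ minus that on $\sH$. The gain from undetected misbehavior is
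\[
g(\sigma)=\Delta c(\sigma)-p^t .
\]
We make two assumptions:
\begin{enumerate}
\item[(A1)] There is $\sigma_0\in(0,1)$ such that $g$ is finite, continuous and strictly decreasing on $[0,\sigma_0]$, with $g(\sigma_0)=0$, and $g<0$ on $(\sigma_0,1]$.
\item[(A2)] All type $h$ agents use $\sH$, and only $\sH$ is inspected.
\end{enumerate}
Write $g_0=g(0)>0$ for the largest gain. The fraction of violators on $\sH$ is
\begin{equation}\label{belief}
\beta(\sigma)=\frac{(1-\theta)\sigma}{\theta+(1-\theta)\sigma},
\end{equation}
and $\beta_0=\beta(\sigma_0)<1$ is its value without enforcement. The ratio $\beta(\sigma)/\sigma$ lies between $1-\theta$ and $(1-\theta)/\theta$. Our estimates of $\beta$ thus apply to $\sigma$ up to constant factors.

\begin{remark}
(A1) corresponds to regime $B$ of \cite{wu18}. In the other regime, $g_0<0$ and nobody misbehaves. (A2) is the conclusion of \cite[Proposition 1]{wu18}. The argument there that type $h$ complies uses nothing about inspection except that expected fines are non-negative.
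\end{remark}

\section{Signaling game with pooled inspection}\label{sec_game}
The agents first choose their servers. The operator then processes the flow on $\sH$ in batches of $N$ vehicles. Each position in a batch is filled by an independent draw from that flow. Let $X_i=1$ if vehicle $i$ is a violator and $X_i=0$ otherwise, so that $X=(X_1,\dots,X_N)$ has the product law $\Ber(\beta)^N$. At each step, the operator takes one of three actions:
\begin{itemize}
\item[-] \emph{Inspect} a vehicle $i$ that has not been inspected. This costs $p>0$, reveals $X_i$, and transfers the fine $F>0$ to the operator if $X_i=1$.
\item[-] \emph{Test}, using one element of a finite menu. A test has a positive cost and is a channel from $\{0,1\}^N$ to a finite set. Tests may be repeated, and each use has independent noise.
\item[-] \emph{Stop}.
\end{itemize}
Let $\cmin>0$ be the least cost of an inspection or a test. With $N=1$ and an empty menu, this is the inspection stage of \cite{wu18}. Two menus are of particular interest. Each has one test for every nonempty pool $A\subseteq\{1,\dots,N\}$.
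\begin{itemize}
\item[-] An \emph{alarm} is given by two distinct laws $W_0,W_1$ on a finite set $\mathcal{Y}$. The output has law $W_1$ if $A$ contains a violator, and law $W_0$ otherwise. We write $\Gamma>0$ for the capacity of the binary-input channel $(W_0,W_1)$.
\item[-] A \emph{counter} outputs $\sum_{i\in A}X_i+Z$. The error $Z$ has a fixed law on the integers in $[-z,z]$, where $z\ge0$ is an integer.
\end{itemize}
The output for an empty pool can be simulated at no cost. All logarithms are natural.

A \emph{policy} $\pi$ chooses each action, possibly at random, from the history in the batch. Let $D$ be the number of detected violators, $R$ the number of inspections, and $K$ the total cost of tests and inspections. The operator's utility and the probability that a given violator is detected are
\[
U(\pi,\beta)=F\,\E D-\E K,\qquad q(\pi,\beta)=\frac{\E D}{N\beta}.
\]
At $\beta=0$ the only optimal policy stops at once, and $q=0$.

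\begin{definition}
A triple $(\sigma^*,\pi^*,\beta^*)$, with $q^*=q(\pi^*,\beta^*)$, is a PBE if the following hold:
\begin{itemize}
\item \emph{Sequential rationality}: $\pi^*$ maximizes $U(\cdot,\beta^*)$, and
\[
\sigma^*>0\ \Rightarrow\ g(\sigma^*)\ge Fq^*,\qquad \sigma^*<1\ \Rightarrow\ g(\sigma^*)\le Fq^*.
\]
\item \emph{Consistency}: $\beta^*=\beta(\sigma^*)$, and within a batch the operator updates the prior $\Ber(\beta^*)^N$ by Bayes' rule.
\end{itemize}
\end{definition}

An optimal policy is also optimal after every history that it reaches with positive probability. It can be completed optimally at the histories that it avoids, with no effect on the outcome. Thus the definition gives the operator no commitment power, even within a batch.

\section{Equilibrium Characterization}\label{sec_equilibrium}
In Sec.~\ref{properties} we establish the properties of PBE that are common to all technologies. In Sec.~\ref{regimes} we determine the misbehavior rate for alarms and counters.

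\subsection{General properties of PBE}\label{properties}
The first lemma bounds the operator's equilibrium utility from both sides. These bounds let us analyze PBE without computing an optimal policy.

\begin{lemma}\label{basic}
A PBE exists. In any PBE:
\begin{enumerate}
\item[(a)] $0<\beta^*\le\beta_0$, $Fq^*=g(\sigma^*)$, and $0\le U(\pi^*,\beta^*)\le g_0N\beta^*$.
\item[(b)] If $\beta^*<\beta_0$, then $\E D>0$ and $N\beta^*\ge\cmin/F$.
\item[(c)] For alarms and counters, a policy that involves only $m\le N$ fixed positions has utility at most $2g_0m\beta^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Existence is proved in Appendix~\ref{app_exist}. If $\sigma^*=0$, then $q^*=0$, which contradicts $g_0>0$. Hence $g(\sigma^*)\ge Fq^*\ge0$. This gives $\sigma^*\le\sigma_0<1$, and so $g(\sigma^*)=Fq^*$. The operator can secure zero by stopping, and her revenue is $Fq^*N\beta^*\le g_0N\beta^*$. This proves (a).

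If $\beta^*<\beta_0$, then $q^*>0$, so the operator acts with some probability $a>0$. She then pays at least $a\cmin$ and collects at most $aFN\beta^*$ in expectation. This proves (b). For (c), a policy with positive utility can be run on $\lfloor N/m\rfloor\ge N/(2m)$ disjoint blocks, and (a) applies.
\end{proof}

The next lemma bounds the number of violators that can be found with a given amount of information. It concerns a \emph{procedure} that adaptively interleaves two kinds of steps. A \emph{probe} reveals a coordinate of $X$ that has not been probed. An \emph{experiment} at step $t$ returns an output of a finite channel $V_t(\cdot|X)$, chosen from the history. Any random seed is independent of $X$ and is part of the history from the start. To each experiment we attach an arbitrary \emph{reference law} $Q_t$ on its outputs, also determined by the history. Set
\[
\Info=\E\sum_{\text{experiments }t}\KL\big(V_t(\cdot|X)\,\|\,Q_t\big),
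\]
where $\KL$ denotes relative entropy.

\begin{lemma}\label{info}
Let $X$ have law $\mu$. Suppose that a procedure makes $R'$ probes, of which $D'$ return $1$. Then for all $a\in(0,1)$ and $\lambda\ge0$,
\[
\lambda\,\E D'\le\Info+a(e^\lambda-1)\,\E R'+\KL\big(\mu\,\|\,\Ber(a)^N\big).
\]
\end{lemma}
\begin{proof}
By monotone convergence we may assume that the number of steps is bounded. Let $P$ be the joint law of $X$ and the history. Let $\widetilde P$ be the corresponding law when $X\sim\Ber(a)^N$, probes are answered correctly, and each experiment's output is drawn from its reference law. The procedure stops at any history for which it is not defined. By the chain rule,
\[
\KL(P\|\widetilde P)=\KL(\mu\|\Ber(a)^N)+\Info .
\]
Under $\widetilde P$, each probe returns $1$ with conditional probability $a$. Therefore
\[
f=\lambda D'-R'\log\big(1+a(e^\lambda-1)\big)
\]
satisfies $\E_{\widetilde P}\,e^f=1$. Jensen's inequality gives $\E_Pf\le\KL(P\|\widetilde P)+\log\E_{\widetilde P}\,e^f$. The claim follows from $\log(1+x)\le x$.
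\end{proof}

We use the standard fact that a finite channel $V$ has an output law $Q$ such that $\KL(V(\cdot|x)\|Q)$ is at most the capacity of $V$ for every input $x$ \cite[Theorem 4.5.1]{gallager68}. With these reference laws, $\Info$ is at most the expected sum of the capacities of the experiments.

\begin{proposition}\label{universal}
Let $C>0$, and suppose that the capacity of every test is at most $C$ times its cost. Then for every $N$ and in any PBE,
\[
\beta^*\ge\min\left\{\beta_0,\ \frac{Cp}{e^{CF}-1}\right\}.
\]
\end{proposition}
\begin{proof}
Suppose that $\beta^*<\beta_0$. Apply Lemma~\ref{info} to $\pi^*$, with inspections as probes, $a=\beta^*$ and $\lambda=\log(1+Cp/\beta^*)$. Since $\Info\le C(\E K-p\,\E R)$, we obtain
\[
\lambda\,\E D\le C\,\E K\le CF\,\E D .
\]
By Lemma~\ref{basic}(b), $\E D>0$. Hence $\lambda\le CF$.
\end{proof}

\subsection{Deterrence regimes}\label{regimes}
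Proposition~\ref{universal} allows tests that depend on the batch in any way. Our first theorem shows that a simple alarm already attains its exponential rate, however noisy the alarm is.

\begin{theorem}\label{thm_alarm}
Consider an alarm with cost $c$ for every pool, and let $C=\Gamma/c$. There are constants $k_1,k_2>0$, independent of $N$ and $F$, such that for all $N\ge1$ and $F>0$, every PBE satisfies
\[
\frac{k_1}{n(1+CF-\log n)}\le\beta^*\le\frac{k_2}{n(1+CF-\log n)},\qquad n=\min\{N,e^{CF}\}.
\]
In particular, $k_1e^{-CF}\le\beta^*\le k_2e^{-CF}$ whenever $N\ge e^{CF}$.
\end{theorem}

The proof is in Appendix~\ref{app_alarm}. The reason for the rate is that individual inspection spends $p/\beta$ per detection, whereas a search with alarms spends $C^{-1}\log(1/\beta)+O(1)$. In equilibrium this expense is within $g_0$ of the fine.

The capacity of a counter grows with $N$, so Proposition~\ref{universal} gives no positive bound that is uniform in $N$. In fact, the misbehavior rate vanishes.

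\begin{theorem}\label{thm_counter}
Consider a counter with cost $c$ for every pool, and fix $F>\max\{p,g_0\}$. As $N\to\infty$, uniformly over all PBE,
\[
N\beta^*=N^{\alpha+o(1)},\qquad \alpha=\frac{2c}{F-p+2c}<1.
\]
If instead $F\le p$ or $F<g_0$, then $\beta^*$ is bounded away from zero, uniformly over $N$ and over all menus of tests.
\end{theorem}

The proof is in Appendix~\ref{app_counter}. With $M=N\beta$ violators per batch, a detection takes about $2\log(N/M)/\log M$ counts and one inspection. Equating the cost of these actions to $F$ gives $M=N^\alpha$.

Both theorems assume that the cost of a test does not depend on the size of the pool. We now remove this assumption for alarms. Let a pool of size $j$ cost $c(j)>0$, and assume:
\begin{enumerate}
\item[(A3)] $c(j)$ is non-decreasing and $c(j)/j$ is non-increasing for $j\ge1$.
\end{enumerate}
Define
\[
\Phi(m)=\frac1\Gamma\sum_{j=1}^m\frac{c(j)}{j},\qquad n_F=\max\{m:\Phi(m)\le F\}.
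\]
For large $F$, the number $n_F$ is well defined, and it tends to infinity with $F$. It is roughly the size of the largest group in which it pays to search for one violator.

\begin{theorem}\label{thm_cost}
Consider an alarm whose costs satisfy (A3), and let
\[
b=\frac{c(n)}{nF},\qquad n=\min\{N,n_F\}.
\]
There is a constant $k>0$ such that, as $F\to\infty$, uniformly over $N$ and over all PBE,
\[
k\,b\le\beta^*\le b^{\,1-o(1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app_cost}. Table~\ref{comparison} collects the resulting rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Technology & Cost of a pool of size $j$ & $\beta^*$\\
\hline
No tests \cite{wu18} & -- & $p/F$\\
\hline
Alarm & $c\,j^\gamma$, $\ 0<\gamma\le1$ & $F^{-1/\gamma+o(1)}$\\
\hline
Alarm & $c\,(1+\log j)$ & $\exp\big(-(1+o(1))\sqrt{2\Gamma F/c}\,\big)$\\
\hline
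Alarm & $c$ & $\Theta(e^{-\Gamma F/c})$\\
\hline
Counter & $c$ & $N^{-(F-p)/(F-p+2c)+o(1)}$\\
\hline
\end{tabular}
\caption{Equilibrium misbehavior. In the first four rows $F\to\infty$, with $N\ge n_F$ for alarms. In the last row $F>\max\{p,g_0\}$ is fixed and $N\to\infty$.}
\label{comparison}
\end{table}

The results have the following implications for design:
\begin{itemize}
\item[-] For large fines and batches, alarms of fixed cost should be ranked by capacity per unit cost. False alarm and miss rates affect the exponent only through $\Gamma$. The inspection cost and the congestion functions do not affect it.
\item[-] With an alarm of fixed cost, the fine and the batch size are complements. For fixed $N$, the rate is of order $1/(NF)$ as $F\to\infty$. Increasing $N$ beyond $e^{CF}$ gains at most a constant factor.
\item[-] Enforcement becomes cheap as misbehavior becomes rare. By Lemma~\ref{basic}(a), the expected expenditure per vehicle on $\sH$ is at most $g_0\beta^*$. The fraction of these vehicles that is inspected is at most $g_0\beta^*/p$.
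\item[-] The marginal cost of enlarging a pool matters. If $c(j)=c_0+c_1j$ with $c_0\ge0$ and $c_1>0$, then $b\ge c_1/F$, and the decay in $F$ is no longer exponential.
\end{itemize}

\section{Toll Evasion Example}\label{sec_example}
We return to the electronic toll collection example of \cite{wu18}. The demand is $2400$ veh/hr, with $\theta=0.3$. Each server is an $M/M/1$ queue with service rate $1700$ veh/hr, and the value of time is $50$ USD/hr. The other parameters, in USD, are $p^t=0.5$, $p=5$ and $F=100$. Thus
\[
g_0=\frac{50}{20}-\frac{50}{980}-0.5<2 .
\]
With individual inspection alone, $\beta^*=p/F=5\%$.

Add a noiseless alarm with $c=5$ USD, and let $N=2^r$. On a block of $m=2^j\le N$ vehicles, the operator can test the whole block. If the test is positive, she can find a violator with $j$ halving tests and one inspection. Running this policy on all $N/m$ blocks and applying Lemma~\ref{basic}(a), we see that $x=2^j\beta^*$ satisfies
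\begin{equation}\label{example}
(95-5r)(1-e^{-x})-5-2x\le0\qquad\text{for every }j=0,\dots,r .
\end{equation}
For $r=6,10,16$, the left side is concave in $x$. It is positive on $[x_r,1.04]$, where $x_r=0.083$, $0.125$, $0.52$, respectively. If $N\beta^*\ge x_r$, some $2^j\beta^*$ lies in this interval, contradicting \eqref{example}. Together with Lemma~\ref{basic}(b), this gives the bounds in Table~\ref{numbers}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Traffic on $\sH$ per batch & Lower bound on $\beta^*$ & Upper bound on $\beta^*$\\
\hline
$64$ & about 5 minutes & $7.8\times10^{-4}$ & $1.3\times10^{-3}$\\
\hline
$1024$ & about 85 minutes & $4.8\times10^{-5}$ & $1.3\times10^{-4}$\\
\hline
$65536$ & about 4 days & $7.6\times10^{-7}$ & $8.0\times10^{-6}$\\
\hline
\end{tabular}
\caption{Bounds that hold in every PBE with a noiseless alarm.}
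\label{numbers}
\end{table}

Pooling five minutes of records thus reduces the fraction of violators by a factor of more than $38$, at the same fine. By Proposition~\ref{universal}, no batch size brings it below $(\log2)/(2^{20}-1)\approx6.6\times10^{-7}$. With a counter of the same cost, Theorem~\ref{thm_counter} gives $\beta^*=N^{-19/21+o(1)}$.

\section{Concluding remarks}
We determined how the misbehavior that survives without commitment depends on the inspection technology. For tests of fixed cost and large batches, alarms make it exponentially small in the fine, with exponent equal to the capacity per unit cost. Counters with bounded error make its rate vanish at any fixed fine above $\max\{p,g_0\}$. The rate remains positive for every finite batch.

Our bounds cover all equilibria, and we do not claim uniqueness. The analysis assumes that the vehicles in a batch are independent and that the noise of a test does not grow with the pool. For sensors whose response is diluted in large pools, or is a general function of the number of violators, Proposition~\ref{universal} still applies, but we have not determined the exact rate.

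\begin{appendices}
\section{Existence of PBE}\label{app_exist}
Represent a policy by its realization plan, which assigns to each finite history the product of the probabilities of the operator's own choices along it. The plans form a compact, convex, metrizable set in the product topology. Let $D_t$ and $K_t$ be the detections and the cost in the first $t$ steps. Their expectations are continuous in $(\pi,\beta)$ and linear in $\pi$.

It follows that $\E K=\sup_t\E K_t$ is lower semicontinuous, so the set $\{(\pi,\beta):\E K\le FN\}$ is compact. This set contains every pair with $U\ge0$. On it,
\[
0\le\E D-\E D_t\le N\cdot\frac{FN}{\cmin t},
\]
so $\E D$ is continuous and $U$ is upper semicontinuous. An optimal policy therefore exists for each $\beta$. The optimal value is the supremum of the utilities of policies of bounded length, and so is lower semicontinuous in $\beta$. Consequently, the set of pairs $(\pi,\beta)$ with $\pi$ optimal at $\beta$ is compact.

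Let $\mathcal{Q}(\sigma)$ be the set of detection probabilities of the optimal policies at $\beta(\sigma)$. It is a nonempty compact interval. As in the proof of Lemma~\ref{basic}(b), it equals $\{0\}$ when $\beta(\sigma)<\cmin/(NF)$. Hence its graph is closed, including at $\sigma=0$. The sets
\[
\{\sigma\in[0,\sigma_0]:F\min\mathcal{Q}(\sigma)\le g(\sigma)\},\qquad
\{\sigma\in[0,\sigma_0]:F\max\mathcal{Q}(\sigma)\ge g(\sigma)\}
\]
are closed and cover $[0,\sigma_0]$. The first contains $0$ and the second contains $\sigma_0$, so they intersect. At a common point, $g(\sigma)/F\in\mathcal{Q}(\sigma)$, which yields a PBE. \QEDA

\section{Proof of Theorem \ref{thm_alarm}}\label{app_alarm}
The upper bound needs a search that incurs its logarithmic cost only in proportion to its probability of success. The search must also recognize a block without violators at constant expected cost.

\begin{lemma}\label{search}
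There is a constant $k_0$, depending only on $W_0,W_1,c,p$, with the following property. For every $\beta\in(0,1)$ and every positive integer $m\le1/\beta$, some policy on $m$ vehicles detects a violator with probability $d\ge m\beta/4$, and satisfies
\[
\E K\le\frac{d\log m}{C}+k_0 .
\]
\end{lemma}
\begin{proof}
All constants in this proof depend only on $W_0,W_1,c,p$. Put $W_a=(1-a)W_0+aW_1$, and let $I(a)$ be the mutual information of the alarm when its input is $1$ with probability $a$. The function $I$ is smooth on $(0,1)$ and attains its maximum $\Gamma$ at some $a^*\in(0,1)$. Let $\varepsilon=\frac12\min\{a^*,1-a^*\}$. If $|a-a^*|\le\varepsilon$, then $a\in[\varepsilon,1-\varepsilon]$ and
\begin{equation}\label{quadratic}
I(a)\ge\Gamma-O\big((a-a^*)^2\big).
\end{equation}
Fix $G\subset\mathcal{Y}$ with $W_1(G)>W_0(G)$, and let $\eta=\varepsilon(W_1(G)-W_0(G))/2$.

Let $\Prob_0$ and $\Prob_1$ denote conditioning on the absence and on the presence of a violator in the block. Under $\Prob_1$, let $J$ be the position of the first violator, and let $w_t$ be its posterior law after $t$ steps. Initially,
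\begin{equation}\label{prior}
w_0(j)\ge\frac{(1-\beta)^{m-1}}{m}\ge\frac1{em}.
\end{equation}

\emph{The policy.} Step $t+1$ is as follows, with ties broken deterministically.
\begin{itemize}
\item[-] If $w_t(j)\ge\varepsilon$ for some $j$, inspect $j$. If $j$ is a violator, stop with success. Otherwise record the score $\xi=-\eta$. Vehicle $j$ then has weight zero, so it is not inspected again.
\item[-] Otherwise, test a prefix $\{1,\dots,j\}$ whose $w_t$-mass $a$ satisfies $|a-a^*|\le\max_iw_t(i)$. For the output $Y$, record the score $\xi=\mathbf{1}\{Y\in G\}-W_0(G)-\eta$.
\end{itemize}
The search is abandoned when the sum of the scores is at most $-s_0$, where $s_0>0$ is a constant chosen below. It is also abandoned if the history has probability zero under $\Prob_1$. Let $\tau$ be the number of steps and $T$ the number of tests.

\emph{Blocks without violators.} Under $\Prob_0$, each score has conditional mean $-\eta$ and absolute value at most $2$. Optional stopping gives $\eta\,\E_0\min\{\tau,t\}\le s_0+2$ for every $t$. Hence $\E_0\tau=O(1)$.

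\emph{Mistaken abandonment.} Under $\Prob_1$, the output of a test has conditional law $W_a$ with $a\ge\varepsilon$. Its score has conditional mean at least $\eta$ and lies in an interval of length one. For $\lambda>0$, Hoeffding's lemma bounds the conditional mean of $e^{-\lambda\xi}$ by $e^{-\lambda\eta+\lambda^2/8}$. An inspection succeeds with conditional probability at least $\varepsilon$. Thus the conditional mean of $e^{-\lambda\xi}\mathbf{1}\{\text{no success}\}$ at an inspection is at most $(1-\varepsilon)e^{\lambda\eta}$.

Fix $\lambda$ so small that both bounds are at most some $\rho<1$. Iterating them and applying Markov's inequality gives
\begin{equation}\label{abandon}
u_t:=\Prob_1(\text{the search is abandoned at step }t)\le e^{-\lambda s_0}\rho^t .
\end{equation}
Choose $s_0$ so that the right sides sum to at most $1/2$.

\emph{Length of the search.} Under $\Prob_1$, the expected number of inspections is at most $1/\varepsilon$. The prefix $\{1,\dots,j\}$ contains a violator exactly when $J\le j$. A test therefore updates the posterior by
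\[
w_{t+1}(i)=w_t(i)\,\frac{W_{v(i)}(Y)}{W_a(Y)},\qquad v(i)=\mathbf{1}\{i\le j\}.
\]
Since $w_t$ is a martingale, $\sum_iw_t(i)^2$ is a submartingale with values in $[0,1]$. Its conditional mean increment at a test is
\[
\sum_iw_t(i)^2\,\chi^2\big(W_{v(i)}\|W_a\big)\ge\varepsilon^2\|W_1-W_0\|_1^2\,\max_iw_t(i)^2,
\]
where we used $\chi^2(P\|Q)\ge\|P-Q\|_1^2$. It follows that
\begin{equation}\label{imbalance}
\E_1\sum_{\text{tests}}(a-a^*)^2=O(1).
\end{equation}

The process $H_t=\KL(w_t\|w_0)$ is also a submartingale. Its conditional mean increment at a test is $I(a)$, and $0\le H_t\le1+\log m$ by \eqref{prior}. Sum the increments up to $\min\{\tau,t\}$ and use \eqref{quadratic} and \eqref{imbalance}. This shows first that $\E_1T<\infty$, so that $\tau$ is almost surely finite. Letting $t\to\infty$ then gives
\[
\Gamma\,\E_1T\le\E_1H_\tau+O(1).
\]
After a history $h$, Bayes' rule gives $w_\tau(i)/w_0(i)\le1/\Prob_1(h)$, and so $H_\tau\le\log(1/\Prob_1(h))$. There are at most $|\mathcal{Y}|^t$ histories of length $t$. By concavity, \eqref{abandon} and the inequality $x\log(1/x)\le\sqrt x$, the abandoned histories contribute to $\E_1H_\tau$ at most
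\[
\sum_tu_t\log\frac{|\mathcal{Y}|^t}{u_t}\le\sum_t\big(t\rho^t\log|\mathcal{Y}|+\rho^{t/2}\big)=O(1).
\]
Therefore $\Gamma\,\E_1T\le\Prob_1(\text{success})\log m+O(1)$.

Finally, $d=(1-(1-\beta)^m)\,\Prob_1(\text{success})\ge(1-e^{-m\beta})/2\ge m\beta/4$. Averaging the costs under $\Prob_0$ and $\Prob_1$ proves the lemma.
\end{proof}

Fix a PBE, and write $\beta=\beta^*$ and $\psi(x)=x(1+CF-\log x)$. On $(0,e^{CF}]$ the function $\psi$ is increasing and concave, with $\psi(0+)=0$ and $x\le\psi(x)\le e^{CF}$.

\emph{Upper bound.} Let $m\le\min\{n,1/\beta\}$ be a positive integer. Lemmas~\ref{search} and \ref{basic}(c) give
\[
\frac{m\beta}{4}\Big(F-\frac{\log m}{C}\Big)-k_0\le2g_0m\beta\le2g_0 .
\]
Hence $\beta\psi(m)\le k_3:=1+4C(k_0+2g_0)$.

If $n\beta\le1$, take $m=\lfloor n\rfloor\ge n/2$. Concavity gives $\beta\psi(n)\le2k_3$. If $n\beta>1$, take $m=\lfloor1/\beta\rfloor$, so that $m\beta\ge1/2$. Then $CF+\log\beta\le CF-\log m\le2k_3$, and so
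\[
\beta\le e^{2k_3}e^{-CF}\le e^{2k_3}/\psi(n).
\]

\emph{Lower bound.} If $\beta=\beta_0$ or $n\beta\ge1/2$, the bound follows from $\psi(n)\ge n\ge1$. If $N\ge e^{CF}$, it follows from Proposition~\ref{universal}. It remains to treat the case $n=N$, $N\beta<1/2$ and $\beta<\beta_0$.

Condition $\pi^*$ on not stopping at once. The resulting policy has non-negative utility. It loses at least $\cmin$ on the event $X=0$, which has probability at least $1/2$. The complementary event satisfies $N\beta/2\le\Prob(X\ne0)\le N\beta$. Let $\mu$ be the law of $X$ given $X\ne0$. Then $\E_\mu D\le\E_\mu\sum_iX_i\le2$.

Put $a=1/(2N)>\beta$. For a vector $x$ with $j\ge1$ ones,
\[
\mu(x)\le\frac{2\beta^{j-1}}{N}\le4a^j\le8a^j(1-a)^{N-j}.
\]
Thus $\KL(\mu\|\Ber(a)^N)\le\log8$. Lemma~\ref{info} with $\lambda=\log(1+2CpN)$ gives $\lambda\,\E_\mu D\le C\,\E_\mu K+\log8$. The utility conditional on $X\ne0$ is therefore at most
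\[
\frac{2\max\{CF-\lambda,0\}+\log8}{C}\le k_4(1+CF-\log N),
\]
where $k_4$ depends only on $C$ and $p$. Since the total utility is non-negative, $\cmin/2\le k_4\beta\psi(N)$. \QEDA

\section{Proof of Theorem \ref{thm_counter}}\label{app_counter}
We begin with the last assertion. If $F<g_0$, then $g(\sigma^*)\le F$ bounds $\sigma^*$ away from zero. If $F\le p$, no action has a positive net payoff. Moreover, a first test or inspection has a negative expected payoff, because $\beta^*<1$. So the operator stops at once and $\beta^*=\beta_0$.

Now fix $F>\max\{p,g_0\}$, and write $M=N\beta^*$. The estimates below are uniform over PBE.

\emph{Upper bound.} Fix $\alpha'\in(\alpha,1)$. Since $2(1-\alpha)/\alpha=(F-p)/c$, we can choose $s,\delta,\eta>0$ with
\[
s>\frac{2(1-\alpha')}{\alpha'},\qquad (1-\delta)F-p-cs=2\eta .
\]
The policy $\pi^*$ stops almost surely, since its expected cost is finite. At that time, let $A$ be the set of uninspected vehicles and $S\subseteq A$ the set of undetected violators. Consider the following continuation.
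\begin{enumerate}
\item Count $A$, obtaining a reading $y$. If $y<N^{\alpha'}$, stop.
\item Count $\lceil sy\rceil$ independent, uniformly random subsets of $A$.
\item Call $S'\subseteq A$ \emph{consistent} if its count in each of these pools, and in $A$, is within $z$ of the reading. The set $S$ is consistent. Choose any consistent set and inspect its members.
\end{enumerate}

Condition on $A$, $S$ and a reading $y\ge N^{\alpha'}$. Suppose that $|S'\triangle S|\ge\delta y$. The difference between the counts of $S'$ and $S$ in a random pool is a translate of a binomial variable with parameters $|S'\triangle S|$ and $1/2$. Each of its values has probability at most $(\delta y)^{-1/2}$. Consistency requires the difference to lie in $[-2z,2z]$. So for large $N$, the set $S'$ is consistent with probability at most $\big((4z+1)/\sqrt{\delta y}\big)^{sy}$.

The number of sets of size at most $y+z$ is at most $\exp\big((y+z)(1+(1-\alpha')\log N)\big)$. Hence the probability that some consistent set has $|S'\triangle S|\ge\delta y$ is at most
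\[
\exp\Big(\big(1-\alpha'-s\alpha'/2+o(1)\big)\,y\log N\Big)=o(1),
\]
uniformly in $A,S,y$. For large $N$, the conditional expected payoff of steps 2 and 3 is therefore at least
\[
(1-o(1))F\big((1-\delta)y-z\big)-p(y+z)-c(sy+1)\ge\eta(y+z)\ge\eta|S| .
\]
Since $\pi^*$ is optimal, the continuation is not profitable. Thus $\eta\,\E\big[|S|\,\mathbf{1}\{y\ge N^{\alpha'}\}\big]\le c$. By Lemma~\ref{basic}(a),
\[
(1-g_0/F)M\le(1-q^*)M=\E|S|\le N^{\alpha'}+z+c/\eta .
\]
As $\alpha'>\alpha$ was arbitrary, $M\le N^{\alpha+o(1)}$.

\emph{Lower bound.} The upper bound shows that $\beta^*\to0$, so $q^*\to g_0/F>0$. Put $\ell=\log(1/\beta^*)$. For large $N$, Lemma~\ref{basic}(b) gives $M\ge\cmin/F$, and $1\le\ell\le\log N+O(1)$. Let $T$ be the number of tests made by $\pi^*$. From $c\,\E T+p\,\E R\le F\,\E D$, $R\ge D$ and $\E D=q^*M$, we obtain
\begin{equation}\label{budget}
\E T\le\frac{(F-p)q^*M}{c},\qquad \E R\le\frac{FM}{p}.
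\end{equation}

We apply Lemma~\ref{info} to a procedure whose experiments are exact counts. It first counts the whole batch. If the result exceeds $M\log N$, it probes every vehicle and stops. Otherwise it runs $\pi^*$, generating the counter's errors itself and treating inspections as probes. Its expected number of experiments is at most $\E T+1$, and $\E D'\ge q^*M$. By the Chernoff bound,
\begin{equation}\label{probes}
\E R'\le\E R+N\Big(\frac{e}{\log N}\Big)^{M\log N}=O(M).
\end{equation}

Let $x_{t,i}$ be the posterior probability of $X_i=1$ after $t$ steps of this procedure. Suppose that step $t$ is an experiment, with pool $A_t$ and exact count $S_t$. Let $\nu_t=\sum_{i\in A_t}x_{t-1,i}$ be the predicted count. Then
\[
\nu_t\le M\log N,\qquad \sum_{i\in A_t}x_{t,i}=S_t .
\]
We bound the prediction errors by the total variation of the posterior martingale, a device familiar from repeated games with incomplete information \cite{aumann95}. Let $\phi(u,v)=u\log(u/v)-u+v$. The log-sum inequality gives $\sum_i\phi(u_i,v_i)\ge\phi(\sum_iu_i,\sum_iv_i)$. The inequality $\log x\le x-1$, at $x=\sqrt{v/u}$, gives $\phi(u,v)\ge(\sqrt u-\sqrt v)^2$. By the martingale property,
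\[
\E\,\phi(x_{t,i},x_{t-1,i})=\E[x_{t,i}\log x_{t,i}]-\E[x_{t-1,i}\log x_{t-1,i}].
\]
For each $i$, the sum of these terms over $t$ is at most $\beta^*\ell$. Consequently,
\begin{equation}\label{variation}
\E\sum_{\text{experiments }t}\big(\sqrt{S_t}-\sqrt{\nu_t}\big)^2\le M\ell .
\end{equation}

Choose the reference law $Q_t(j)\propto\exp\big(-(\sqrt j-\sqrt{\nu_t})^2/\ell\big)$ on $\{0,\dots,N\}$. These weights are unimodal and at most one. Their sum is therefore at most
\[
1+\int_0^\infty2u\,e^{-(u-\sqrt{\nu_t})^2/\ell}\,du\le1+\ell+2\sqrt{\pi\nu_t\ell}\le5\ell\sqrt{1+M\log N}.
\]
Since $M$ is bounded below, the logarithm of the last expression is $\frac12\log M+O(\log\log N)$. Each experiment contributes $\log(1/Q_t(S_t))$ to $\Info$, so \eqref{variation} yields
\[
\Info\le M+(\E T+1)\Big(\frac12\log M+O(\log\log N)\Big).
\]
Lemma~\ref{info}, with $a=\beta^*$ and $\lambda=\ell$, gives $q^*M\ell\le\Info+\E R'$. Divide by $q^*M$, and use \eqref{budget}, \eqref{probes} and $\log M\le M$. We obtain
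\[
\log N-\log M=\ell\le\frac{F-p}{2c}\log M+O(\log\log N).
\]
That is, $\log M\ge\alpha\log N-O(\log\log N)$. \QEDA

\section{Proof of Theorem \ref{thm_cost}}\label{app_cost}
Fix a PBE and write $\beta=\beta^*$. By (A3), $b\le c(1)/F\to0$.

\emph{Lower bound.} We may assume that $\beta<\beta_0$, so that $\E D>0$. Let $T_j$ be the number of tests that $\pi^*$ makes on pools of size at least $j$, and let $\Lambda=\max\{1,c(1)/p\}$.

For a fixed $j\ge1$, simulate $\pi^*$ as follows. Tests on pools of size at least $j$ are experiments. For a smaller pool, probe all its unprobed members and generate the output privately. For an inspection, probe the vehicle if it has not been probed. By (A3), a pool $A$ with $|A|<j$ satisfies $|A|\le j\,c(|A|)/c(j)$. Also, $1\le j\,c(1)/c(j)$. Hence $R'\le\Lambda jK/c(j)$, and clearly $D'\ge D$. Since $\E K\le F\,\E D$, Lemma~\ref{info} with $a=\beta$ gives
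\[
\lambda\,\E D\le\Gamma\,\E T_j+\beta e^\lambda\,\frac{\Lambda jF}{c(j)}\,\E D\qquad\text{for all }\lambda\ge0 .
\]
Taking $\lambda=\log\big(c(j)/(\beta\Lambda jF)\big)$, we obtain
\begin{equation}\label{layer}
\Gamma\,\E T_j\ge\E D\cdot\log\frac{c(j)}{e\beta\Lambda jF}.
\end{equation}
If this $\lambda$ is negative, \eqref{layer} holds trivially.

Since $T_{N+1}=0$, inequality \eqref{layer} gives $\beta\ge c(N)/(2e\Lambda NF)$. This settles the case $n=N$.

Next, let $m=n_F+1$ and $\Delta_j=c(j)-c(j-1)\ge0$, with $c(0)=0$. Then $K\ge\sum_{j\le m}\Delta_jT_j$. Moreover,
\begin{align*}
\sum_{j\le m}\Delta_j\log\frac mj&\ge\sum_{j\le m}\Delta_j\Big(\sum_{i=j}^m\frac1i-1\Big)=\Gamma\Phi(m)-c(m),\\
\sum_{j\le m}\Delta_j\log\frac{c(m)}{c(j)}&\le\int_0^{c(m)}\log\frac{c(m)}{x}\,dx=c(m).
\end{align*}
Multiply \eqref{layer} by $\Delta_j$, sum over $j\le m$, and divide by $\E D$. This gives
\[
\Gamma F\ge\Gamma\Phi(m)+c(m)\log\frac{c(m)}{e^3\beta\Lambda mF}.
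\]
Since $\Phi(m)>F$, the logarithm is negative. Thus $\beta\ge c(n_F)/(2e^3\Lambda n_FF)$, which settles the case $n=n_F$.

\emph{Upper bound.} Fix $\varepsilon\in(0,1/3)$, and choose $\delta>0$ such that
\begin{equation}\label{margin}
1-3\delta-\frac{(1+\delta)(1+2\delta)}{1+\varepsilon/2}>0 .
\end{equation}
Suppose that $\beta\ge b^{1-3\varepsilon}$. We derive a contradiction for all large $F$, uniformly in $N$. Put
\[
L=\log(1/b),\qquad B=\lceil e^{\varepsilon L}\rceil,\qquad m=\min\big\{N,\ \lfloor n_F/B^2\rfloor,\ \lfloor\delta/\beta\rfloor\big\}.
\]
Then $L\to\infty$ and $m\le1/\beta\le e^L$.

We first check that $m\ge1$. The operator could inspect every vehicle, so Lemma~\ref{basic}(a) gives $\beta\le p/(F-g_0)\to0$. By (A3),
\[
F<\Phi(n_F+1)\le\frac{2c(n_F)}{\Gamma}\big(1+\log(n_F+1)\big).
\]
Hence $e^L\le n_FF/c(n_F)=O(n_F\log n_F)$, and $n_F/B^2\to\infty$.

Next, by the monotonicity of $c$,
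\begin{equation}\label{growth}
\Phi(mB^2)-\Phi(mB)\ge\frac{c(mB)}{\Gamma}\log\frac B2,\qquad
\Phi(mB)\le\frac{c(mB)}{\Gamma}\big(1+\log(mB)\big).
\end{equation}
Since $\Phi(mB^2)\le F$ and $m\le e^L$, it follows for large $F$ that
\begin{equation}\label{slack}
\Phi(mB)\le\frac{F}{1+\varepsilon/2}.
\end{equation}
We now construct a policy on a block of $m$ vehicles. It has a screening phase and a search phase.

\emph{Screening.} Test the whole block repeatedly to decide whether it contains a violator. By Hoeffding's inequality, $O(\log(1/(\delta m\beta)))$ tests make both error probabilities at most $\delta m\beta$. Their cost is $o(m\beta F)$, for the following reasons.
\begin{itemize}
\item[-] If $m=\lfloor\delta/\beta\rfloor$, then $m\beta\ge\delta/2$ and the number of tests is bounded. Also, $F/c(m)\to\infty$ by \eqref{growth}.
\item[-] Otherwise, $n/(2B^2)\le m\le n$. Then $m\beta F/c(m)\ge\beta/(2B^2b)\ge e^{\varepsilon L}/8$, and the number of tests is $O(L)$.
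\end{itemize}
The policy continues only if the screening indicates a violator. This happens with probability at most $(1+\delta)m\beta$.

\emph{Search.} By the channel coding theorem \cite{gallager68}, for large $B$ the channel $(W_0,W_1)$ has a code with $B$ codewords, length at most $(1+\delta)\Gamma^{-1}\log B$, and maximal error probability at most $\delta/\lceil1/\varepsilon\rceil$.

Put $m_i=\lceil m/B^{i-1}\rceil$ for $i\ge0$. There is one round for each $i\ge1$ with $m_i\ge2$, and hence at most $\lceil1/\varepsilon\rceil$ rounds. Round $i$ starts with at most $m_i$ candidates. Divide them into $B$ parts, possibly empty, of size at most $m_{i+1}$, and assign one codeword to each part. For each position of the code, test the union of the parts whose codeword has a $1$ in that position. Decode, and retain the decoded part. After the last round, inspect the remaining candidate, if there is one. If the block has exactly one violator, the search detects him with probability at least $1-\delta$.

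Round $i$ costs at most $(1+\delta)\Gamma^{-1}c(m_i)\log B$. Since $m_i\ge2$, we have $m_{i-1}>B(m_i-1)\ge B(m_i+1)/3$. Therefore
\[
\Phi(m_{i-1})-\Phi(m_i)\ge\frac{c(m_i)}{\Gamma}\log\frac{m_{i-1}+1}{m_i+1}\ge\frac{c(m_i)}{\Gamma}\log\frac B3 .
\]
As $m_0=mB$, the search costs at most $(1+2\delta)\Phi(mB)+p$ for large $F$.

The block has exactly one violator with probability at least $(1-\delta)m\beta$. So the expected revenue of the policy is at least $(1-3\delta)m\beta F$. By \eqref{slack}, its utility is at least
\[
m\beta F\left(1-3\delta-\frac{(1+\delta)(1+2\delta)}{1+\varepsilon/2}-o(1)\right).
\]
By \eqref{margin}, this exceeds $2g_0m\beta$ for large $F$, which contradicts Lemma~\ref{basic}(c). Hence $\beta<b^{1-3\varepsilon}$ for all large $F$. Since $\varepsilon$ was arbitrary, the theorem follows. \QEDA
\end{appendices}

\end{document}
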